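\documentclass[journal, letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[compress]{cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cnt}{\mathrm{cnt}}
\newcommand{\child}{\mathrm{child}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Sec}[1]{Sec.~\ref{sec:#1}}
\newcommand{\Alg}[1]{Alg.~\ref{alg:#1}}

\begin{document}

\title{Virtual Service Embedding with Known Lifetimes:\\ Optimal Guarantees under Time-Varying Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Network slices are set up and torn down continually, and the virtual machines (VMs) they share should remain well used as demand rises and falls. For services with end-to-end latency targets running on M/M/1 VMs, Einziger et al.\ gave an asymptotic competitive ratio of 2, but only when services never leave. We determine the best possible guarantee under arbitrary arrivals and departures, when time is slotted, lifetimes are declared on arrival, and nothing is migrated. Our algorithm, TreeShare, pays \emph{in every slot} at most twice the optimum for the services then active, plus $O(\log K\log T)$ VMs per network function and datacenter. Here $T$ bounds the lifetimes, and $K$ is at most the ratio of VM capacity to the smallest load. The optimum may re-embed all services in every slot and split latency targets freely. The guarantee is tight, even for randomized algorithms: the factor 2 cannot be lowered, even for cumulative cost, and every constant factor requires $\Omega(\log K\log T)$ extra VMs. For sufficiently small jobs, ratio $1+\eps$ is attainable with $O(\eps^{-2}\log K\log T)$ extra VMs, which is optimal for $T\ge\eps^{-2}$. For classical clairvoyant dynamic bin packing in slotted time, the same methods show that the best ratio holding in every slot with no additive term is $\Theta(\log T/\log\log T)$.
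\end{abstract}

\section{Introduction}\label{sec:intro}

In a sliced mobile network, each service is a set of virtual network functions (VNFs) with an end-to-end latency target. When a service is requested, the orchestrator chooses where its VNFs run, which virtual machines (VMs) they share with other services, and how fast those VMs must be. Services later expire, so a VM that was well used when it was filled may remain switched on for a single small job.

Einziger, Scalosub, Chiasserini, and Malandrino~\cite{reshare} formulated this problem and identified two causes of waste: imperfect packing, and the sharing of a VM by jobs with dissimilar latency targets. Their algorithm, REShare, balances the two and performs well in simulations with rising and falling demand. Its asymptotic ratio of 2, however, is established only for services that never depart, and only against an optimum that divides each latency target among the VNFs by a prescribed rule. This leaves open the question that motivates the model: \emph{what can be guaranteed when the load actually varies?}

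Departures add a third cause of waste, namely, the sharing of a VM by jobs with dissimilar departure times. The model of~\cite{reshare} gives the orchestrator the lifetime of each request, but REShare does not use it. The obvious way to use it, keeping separate VMs for each departure time, has an overhead proportional to the longest lifetime $T$. We show that an overhead logarithmic in $T$ is sufficient and necessary.

Our contributions, all for slotted time, declared lifetimes, and no migration, are as follows:
\begin{itemize}
\item we give a deterministic, parameter-free algorithm, TreeShare, whose cost in every slot is at most twice the unrestricted optimum for that slot, plus $O(\log K\log T)$ VMs per VNF and datacenter. The parameter $K$, defined in \Sec{model}, measures the diversity of the latency targets;
\item we prove that the factor 2 and the order of the additive term in $K$ and $T$ are optimal, even for randomized algorithms;
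\item for jobs that each use at most a $1/m$ share of a VM, we show that the optimal asymptotic ratio is $m/(m-1)$. For sufficiently small jobs and $T\ge\eps^{-2}$, we determine the additive term needed for ratio $1+\eps$;
\item for a common latency target, which is classical clairvoyant dynamic bin packing, we obtain per-slot bounds that adapt to the current load, and that are tight for equal sizes. Comparable bounds were known only on average over time, and only with a prediction of the average load~\cite{buchbinder}.
\end{itemize}

\Sec{model} presents the model, and \Sec{RM} states the results. \Sec{TS} describes and analyzes TreeShare, and \Sec{adaptive} develops the load-adaptive variant. The lower bounds are proved in \Sec{lower}. \Sec{related} discusses related work, and \Sec{concl} concludes.

\begin{table}[t]
\centering
\caption{Main notation}
\begin{tabular}{|c|l|}
\hline
Symbol & Description\\
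\hline\hline
$\bar\mu$, $\kappa^\ell$ & maximum VM speed; cost of a full-speed VM at layer $\ell$\\
\hline
$\tau_j$, $e_j$ & lifetime and last active slot of job $j$\\
\hline
$s_j$, $f_j$, $x_j$ & load, tolerance, and size $s_j/f_j$ of job $j$\\
\hline
$T$, $L$ & bound on the lifetimes; $L=\lceil\log_2T\rceil$\\
\hline
$K$ & bound on the ratio of any two tolerances\\
\hline
$Z$ & cost of one full-speed VM per VNF and node\\
\hline
$\phi_t$, $\OPT_t$ & online and optimal cost in slot $t$\\
\hline
\end{tabular}
\end{table}

\section{System Model}\label{sec:model}

We use the model of~\cite{reshare}, with time divided into slots and without a prescribed division of the latency targets.

{\bf Services.}
A request $r$ specifies a subset $\Vc_r$ of the set $\Vc$ of VNFs, a traffic rate $\lambda_r$, a latency target $D_r$, an arrival slot $a_r\ge0$, and an integer lifetime $1\le\tau_r\le T$, where $T\ge2$. It is \emph{active} in slots $a_r,\dots,e_r$, where $e_r=a_r+\tau_r-1$. For each $v\in\Vc_r$ it has a \emph{job} $j=(r,v)$ with load $s_j=\theta_v\lambda_r>0$, where $\theta_v$ is the complexity of $v$. Jobs inherit the times of their request. As in~\cite{reshare}, a change of rate is represented by a departure and a new arrival. We write $L=\lceil\log_2T\rceil$.

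{\bf Network system and cost.}
Each datacenter, or \emph{node}, $i$ belongs to a layer $\ell(i)$ and can host any number of VMs. The forwarding latency $d_\ell$ to layer $\ell$ increases with $\ell$. A VM $b$ serves jobs of one VNF at an adjustable speed $\mu_b\le\bar\mu$. It is \emph{running} if it has an active job, and it then costs $\kappa_f^\ell+\kappa_p^\ell\mu_b$ per slot, where $\ell$ is its layer. Otherwise it costs nothing. Prices are non-negative, and $\kappa^\ell=\kappa_f^\ell+\kappa_p^\ell\bar\mu>0$ does not increase with $\ell$. Let $Z=|\Vc|\sum_i\kappa^{\ell(i)}$.

{\bf Latency.}
VMs are M/M/1 queues. If the active jobs of $b$ have total load $S_b<\mu_b$, each has processing latency $1/(\mu_b-S_b)$. An embedding is \emph{feasible} if, for every active request $r$, the largest forwarding latency of its jobs plus the sum of their processing latencies is at most $D_r$. Every request is assumed to be feasible on its own.

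{\bf Plans and sizes.}
A \emph{plan} for $r$ gives each of its jobs a layer $\ell_j$ and a delay budget $D_j\ge1/(\bar\mu-s_j)$, such that $\max_jd_{\ell_j}+\sum_jD_j\le D_r$. The \emph{tolerance} and the \emph{size} of $j$ are then
\[
f_j=\bar\mu-1/D_j,\qquad x_j=s_j/f_j\in(0,1].
\]
The tolerance is the largest total load under which a VM can meet the budget of $j$. Thus, a set of jobs of one VNF \emph{fits} in a VM, within their budgets, exactly when
\begin{equation}\label{eq:fit}
\textstyle\sum_j s_j\le\min_jf_j.
\end{equation}
The \emph{price} of a plan is $\sum_j\kappa^{\ell_j}x_j$. We fix a cheapest plan for each request (see \Sec{algo}), and layers, tolerances, and sizes refer to that plan unless stated otherwise. We denote by $K\ge2$ an upper bound on the ratio of any two tolerances. This ratio never exceeds $\bar\mu/\min_js_j$.

\subsection{Problem formulation}

The requests of a slot are presented one at a time. An online algorithm sees all parameters of the current request, including its lifetime, and assigns its jobs to VMs irrevocably. It may change VM speeds at any time, and it must keep the embedding feasible. Its cost in slot $t$ is $\phi_t$.

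Let $\OPT_t$ be the least cost of any feasible embedding of the requests active in slot $t$. This benchmark is bound neither by plans nor by its own decisions in other slots. An algorithm is \emph{$(c,C)$-competitive} if
\begin{equation}\label{eq:comp}
\phi_t\le c\cdot\OPT_t+C
\end{equation}
for every input and every slot $t$. Here $C$ may depend on the network, $K$, and $T$, but not on the number of requests. For randomized algorithms, the input is fixed in advance and $\phi_t$ is replaced by its expectation. Summing or maximizing (\ref{eq:comp}) over $t$ bounds the cumulative cost or the peak cost.

\section{Approach and Main Results}\label{sec:RM}

Lifetimes have to be used. A standard argument (cf.~\cite{li}) shows that a deterministic algorithm that ignores them, such as REShare, has no constant ratio. Release $gn$ identical jobs of size $1/g$, which occupy at least $n$ VMs. Let one job on each of $n$ VMs have lifetime 2, and let all others have lifetime 1. In the second slot $n$ VMs are running, while $\lceil n/g\rceil$ would suffice.

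TreeShare arranges departure times in a tree of nested intervals. A job starts at a coarse interval and moves to a finer one only when enough similar jobs have been seen to pay for the refinement. In any slot, only logarithmically many intervals can mix departed and active jobs. For jobs of size just below $1/2$, rounding the tolerances into ranges would give a ratio above 2, so these jobs follow a separate rule that does no rounding.

\begin{theorem}\label{thm:main}
TreeShare is deterministic, needs to know neither $K$ nor $T$, and satisfies, for every input and every slot $t$,
\[
\phi_t\le2\cdot\OPT_t+O(Z\log K\log T).
\]
\end{theorem}

\begin{theorem}\label{thm:small}
Let $m\ge2$ be an integer and $0<\eps\le1$. For inputs with all sizes at most $1/m$, there is a deterministic $\bigl(\frac m{m-1}+\eps,\;O(Z\eps^{-2}\log K\log T)\bigr)$-competitive algorithm.
\end{theorem}

In particular, for sizes at most $\eps/4$ one obtains ratio $1+\eps$ with an additive term of the same order. The next theorem shows that these bounds are tight.

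\begin{theorem}\label{thm:lower}
Consider one node and one VNF, with any prices, so that $Z$ is the cost of one full-speed VM. The following hold for randomized algorithms.
\begin{enumerate}
\item[(a)] For every integer $m\ge2$ and every $c<\frac m{m-1}$, there is a $T$ such that no algorithm guarantees
\[
\textstyle\E\sum_{t<T}\phi_t\le c\sum_{t<T}\OPT_t+C
\]
with any finite $C$, even if $K=2$, all sizes are $1/m$, and all jobs leave before slot $T$.
\item[(b)] For every fixed $c\ge1$, every $K\ge2$, and all sufficiently large $T$, a $(c,C)$-competitive algorithm has $C=\Omega(Z\log K\log T)$. The implied constant depends only on $c$.
\item[(c)] For all sufficiently small $\eps$, all $K\ge2$, and all $T\ge\eps^{-2}$, a $(1+\eps,C)$-competitive algorithm has $C=\Omega(Z\eps^{-2}\log K\log T)$. This holds even if all sizes are $1/g$, for any given multiple $g$ of 4.
\end{enumerate}
\end{theorem}

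Part (a) with $m=2$ and part (b) match the two terms of Theorem~\ref{thm:main}.

Finally, take one node, one VNF, a common latency target, $\kappa_f=1$, and $\kappa_p=0$. This is \emph{clairvoyant dynamic bin packing} in slotted time, and $\phi_t$ counts the bins in use. Here the parameter $\eps$ can be eliminated. For $N\ge1$, let
\[
\Gamma(N)=\sqrt{NL}+\frac{L}{\log_2(2+L/N)}.
\]
Let $\Pi_p\le2$ be the weight bound of the Harmonic algorithm with $p$ classes, recalled in \Sec{adaptive}. It tends to $1.691\ldots$ as $p\to\infty$~\cite{leelee}.

\begin{theorem}\label{thm:dbp}
Consider clairvoyant dynamic bin packing in slotted time, with $T$ known and no information on future load.
\begin{enumerate}
\item[(a)] There are deterministic algorithms such that, in every slot with an active job, $\phi_t\le\OPT_t+O(\Gamma(\OPT_t))$ for equal sizes, and $\phi_t\le\Pi_p\OPT_t+O(p\,\Gamma(\OPT_t))$ for arbitrary sizes and any given integer $p\ge2$.
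\item[(b)] For all sufficiently large $T$ and every integer $1\le N\le T$, every randomized algorithm has an equal-size input and a slot with $\OPT_t\le N$ and $\E\phi_t\ge\OPT_t+\Omega(\Gamma(N))$.
\item[(c)] The best $c$ for which a $(c,0)$-competitive algorithm exists is $\Theta(\log T/\log\log T)$, with or without randomization.
\end{enumerate}
\end{theorem}

\section{The TreeShare Strategy}\label{sec:TS}

\subsection{Algorithm description}\label{sec:algo}

{\bf Choosing a plan.}
Moving all jobs of a plan to the highest layer it uses keeps the plan valid and does not raise its price. It therefore suffices to try each layer $\ell$ with $\sum_j1/(\bar\mu-s_j)\le D_r-d_\ell$. The size
\[
x_j=\frac{s_j}{\bar\mu}\Bigl(1+\frac1{\bar\mu D_j-1}\Bigr)
\]
is convex and decreasing in $D_j$. The first-order conditions for minimizing $\sum_jx_j$ give
\[
D_j=\max\Bigl\{\frac1{\bar\mu-s_j},\ \frac1{\bar\mu}+\gamma\sqrt{s_j}\Bigr\},
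\]
with $\gamma\ge0$ chosen so that $\sum_jD_j=D_r-d_\ell$. This is a form of Kleinrock's square-root assignment~\cite{kleinrock}.

TreeShare takes the layer of least price and any node of that layer. From then on, each combination of node and VNF is handled separately. The jobs ever assigned to a VM will always satisfy (\ref{eq:fit}). The VM runs at speed $S_b+\max_j1/D_j\le\bar\mu$, the maximum being over its active jobs. Hence the embedding is feasible, and a VM at layer $\ell$ costs at most $\kappa^\ell$.

{\bf Blocks.}
Fix an integer $\Delta\ge2$; TreeShare itself uses $\Delta=2$. A \emph{block} is a set of slots of the form $\{n\Delta^i,\dots,(n+1)\Delta^i-1\}$, with integers $n,i\ge0$. A block $I$ with $|I|>1$ is the union of $\Delta$ \emph{children} of equal length, and $\child(I,e)$ is the one that contains slot $e$. The \emph{start block} of job $j$ is the shortest block that contains $e_j$ and has length at least $\tau_j$. Its length is at most $\Delta^H$, where $H=\lceil\log_\Delta T\rceil$, and we disregard longer blocks.

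Each of the two rules below moves a job down from its start block until some block \emph{receives} it. Departures do not change the records kept by either rule.

{\bf The counter rule.}
A \emph{class} is a collection of jobs with weights $w_j\in(0,1]$, such that any subset of weight less than 1, together with any one further job of the class, fits in a VM. A \emph{lane} is a sequence of VMs that are filled one after the other. Once the total weight ever assigned to the current VM is at least 1, that VM is \emph{sealed}, and the next job of the lane opens a new VM. Thus, a lane has at most one unsealed VM.

For each class, every block $I$ has its own lane and a counter $\cnt(I)$, initially zero. \Alg{counter} routes the jobs using a threshold $k>0$.

\begin{algorithm}[t]
\caption{Counter rule with parameters $(\Delta,k)$, for job $j$}
\label{alg:counter}
\begin{algorithmic}[1]
\State $I\gets$ start block of $j$
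\While{$|I|>1$ and $\cnt(\child(I,e_j))\ge k$}
  \State $I\gets\child(I,e_j)$
\EndWhile
\If{$|I|>1$}
  \State $I'\gets\child(I,e_j)$; \ $\cnt(I')\gets\cnt(I')+w_j$
  \If{$\cnt(I')\ge k$}
    \State $I\gets I'$
  \EndIf
\EndIf
\State append $j$ to the lane of $I$ \Comment{$I$ receives $j$}
\end{algorithmic}
\end{algorithm}

{\bf The pair rule.}
A job is \emph{critical} if $5/11<x_j<1/2$. Its \emph{window} is the interval
\[
J_j=[\ln s_j,\ \ln(f_j-s_j)].
\]
Two windows $J_j$ and $J_{j'}$ intersect exactly when $s_{j'}\le f_j-s_j$ and $s_j\le f_{j'}-s_{j'}$, that is, exactly when the two jobs fit together. \Alg{pair} uses this test to form pairs. A job that has not been put in a pair is \emph{single}.

\begin{algorithm}[t]
\caption{Pair rule ($\Delta=2$), for a critical job $j$}
\label{alg:pair}
\begin{algorithmic}[1]
\State $I\gets$ start block of $j$
\While{$|I|>1$ and $J_j$ meets the window of a paired job of $I$}
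  \State $I\gets\child(I,e_j)$
\EndWhile
\If{$J_j$ meets the window of a single job $j'$ of $I$}
  \State pair $j$ with one such $j'$, on the VM of $j'$
\Else
  \State put $j$ on a new VM, as a single job
\EndIf
\State record $j$ as a job of $I$ \Comment{$I$ receives $j$}
\end{algorithmic}
\end{algorithm}

{\bf The complete strategy.}
A job with $x_j\ge1/2$ gets a VM of its own. Critical jobs follow the pair rule. The remaining jobs are \emph{medium} if $3/10<x_j\le5/11$, and \emph{small} if $x_j\le3/10$. Each of these two groups is divided into classes according to the range
\[
\bigl(\bar\mu(10/11)^{n+1},\ \bar\mu(10/11)^n\bigr],\qquad n=0,1,\dots,
\]
that contains $f_j$. Each class follows the counter rule with $w_j=5x_j/3$, $\Delta=2$, and $k=5$.

These are indeed classes. Within a range, any jobs of total size at most $10/11$ fit together. Medium jobs have weight above $1/2$, so a subset of weight less than 1 and one further job make at most two jobs, of total size at most $10/11$. For small jobs, the corresponding total size is below $3/5+3/10<10/11$.

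A job visits at most $L+1$ blocks, with a constant number of dictionary or interval queries per block.

\subsection{Competitive ratio analysis}

{\bf High-level description of the analysis.}
We first show that the total price of the active requests is a lower bound on the optimum. We then show that the number of running VMs is at most twice the total size of the active jobs, apart from the contribution of $O(\log T)$ blocks near the current slot.

\begin{lemma}\label{lem:price}
In every slot $t$, $\sum_{j\ \mathrm{active}}\kappa^{\ell_j}x_j\le\OPT_t$.
\end{lemma}
\begin{proof}
Take any feasible embedding of the active requests. Give each job the layer of its VM $b$ and the budget $1/(\mu_b-S_b)$. This defines a plan for every request. Under these plans, the jobs of $b$ have total size
\[
\frac{S_b}{S_b+\bar\mu-\mu_b}\le\frac{\mu_b}{\bar\mu},
\]
because $S_b\le\mu_b\le\bar\mu$. If $b$ is at layer $\ell$, they contribute at most $\kappa^\ell\mu_b/\bar\mu\le\kappa_f^\ell+\kappa_p^\ell\mu_b$ to the total price. So the total price of these plans is at most the cost of the embedding, and the same is true of the cheapest plans.
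\end{proof}

Relative to a slot $u$, a block $I$ with $\max I\ge u$ is of one of three kinds:
\begin{itemize}
\item \emph{straddling}, if $\min I<u$;
\item \emph{near}, if $u\le\min I<u+|I|$;
\item \emph{far}, if $\min I\ge u+|I|$.
\end{itemize}
There is at most one straddling block of each length above 1, and one near block of each length. Hence there are at most $H$ straddling blocks and $H+1$ near blocks. Moreover,
\begin{equation}\label{eq:start}
\text{if $a_j\le u$, the start block $I$ of $j$ is not far,}
\end{equation}
since $\min I\le e_j<a_j+\tau_j\le u+|I|$.

Consider now one class. At any moment, let $W(u)$ be the total weight of its jobs that have arrived so far and have $e_j\ge u$. Let $W_t$ be the total weight of its jobs active in slot $t$. This is the value of $W(t)$ after the arrivals of slot $t$.

\begin{lemma}\label{lem:route}
The counter rule has the following properties.
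\begin{enumerate}
\item[(i)] A block with $|I|>1$ receives total weight at most $1+\Delta k$.
\item[(ii)] At any moment in slot $u$ or earlier, at most $2H+1+W(u)/k$ blocks with $\max I\ge u$ have received a job.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) At most one job received by $I$ is the job that raised $\cnt(I)$ to $k$ or more, and its weight is at most 1. Every other job received by $I$ was added to the counter of a child and left that counter below $k$. Such jobs weigh less than $k$ per child.

(ii) At most $2H+1$ blocks are straddling or near. By (\ref{eq:start}), a job reaches a far block only by descending to it, which requires its counter to be at least $k$. Each job contributes to at most one counter, and a job counted in a far block has $e_j\ge u$. So at most $W(u)/k$ far blocks have received a job.
\end{proof}

\begin{lemma}\label{lem:counter}
Under the counter rule, the number of VMs of a class running in slot $t$ is at most
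\[
(1+1/k)\,W_t+(3+\Delta k)H+1.
\]
\end{lemma}
\begin{proof}
Every running VM belongs to a block with $\max I\ge t$. By Lemma~\ref{lem:route}(ii), at most $2H+1+W_t/k$ of these VMs are unsealed. A sealed VM has weight at least 1. By Lemma~\ref{lem:route}(i), the straddling blocks have at most $H(1+\Delta k)$ sealed VMs. All jobs of near and far blocks are active, so those blocks have at most $W_t$ sealed VMs.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $X_t$ be the total size of the critical jobs of one node and VNF that are active in slot $t$, and let $\Lambda=\ln K+1/5$. The pair rule runs at most $2X_t+(3L+1)\Lambda/2$ VMs for them.
\end{lemma}
\begin{proof}
The length of a window is $|J_j|=\ln\frac{1-x_j}{x_j}$. Using $\ln\frac{1+y}{1-y}\ge2y$ with $y=1-2x_j$, we get
\begin{equation}\label{eq:window}
2(1-2x_j)\le|J_j|<\ln(6/5)<1/5.
\end{equation}
Since $s_j>5f_j/11$ and $f_j-s_j<6f_j/11$, all windows lie in a common interval of length $\Lambda$.

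The rule maintains two invariants. First, \emph{the single jobs of a block have disjoint windows}. Otherwise, the later of two intersecting ones would have been paired on arrival.

Second, \emph{in a block with $|I|>1$, no point lies in three windows}. Suppose that three windows share a point, and consider the arrival of the last of the three jobs. It did not descend, so the other two were both single at that moment. This contradicts the first invariant.

Define the \emph{excess} of a VM running in slot $t$ as 1 minus twice the total size of its active jobs. We must bound the total excess. By (\ref{eq:window}), a VM with one active job $j$ has excess at most $|J_j|/2$. A VM with two active jobs has excess below $1-20/11=-9/11$.

By the second invariant, the windows of a straddling block have total length at most $2\Lambda$. Such a block therefore has total excess at most $\Lambda$. By the first invariant, the single jobs of a near block have total excess at most $\Lambda/2$. These two contributions add up to at most $L\Lambda+(L+1)\Lambda/2$.

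The remaining running VMs are the pairs of near and far blocks and the single jobs of far blocks. All their jobs are active. We show that their total excess is not positive.

Let $j$ be a single job of a far block $I$. By (\ref{eq:start}), it descended from the parent of $I$, so $J_j$ meets a window of some pair of that parent. Charge $j$ to this pair. The parent begins no earlier than $\min I-|I|\ge t$, so it is near or far.

The two windows of a pair intersect, so their union is an interval of length below $2/5$. All windows charged to the pair thus lie in an interval of length below $4/5$. They come from two children, and those from the same child are disjoint. Their total length is therefore below $8/5$, and the total excess charged to the pair is below $4/5$. Since $4/5<9/11$, the negative excess of the pair covers it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a node and a VNF. A job with $x_j\ge1/2$ uses $1\le2x_j$ VMs. For a medium or small class, $(1+1/k)w_j=\frac65\cdot\frac53x_j=2x_j$. By Lemma~\ref{lem:counter}, the number of running VMs of the class is at most twice its active size plus $13L+1$. Only $O(\log K)$ classes are non-empty. Together with Lemma~\ref{lem:pair}, this shows that the number of running VMs is at most twice the total active size plus $O(\log K\log T)$. Multiply by the full-speed cost at the node, sum over nodes and VNFs, and apply Lemma~\ref{lem:price}.
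\end{proof}

Requests that never leave can be sent to one extra block, treated as a near block of length 1. Theorem~\ref{thm:main} then holds with $T$ bounding only the finite lifetimes, so it also covers the regime analyzed in~\cite{reshare}.

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $\delta=\eps/10$ and $\beta=1-\delta-1/m\ge2/5$. For each node and VNF, group the jobs by the range $(\bar\mu(1-\delta)^{n+1},\bar\mu(1-\delta)^n]$ that contains their tolerance. Set $w_j=\min\{1,x_j/\beta\}$. A subset of weight less than 1, together with one further job, has size at most $\beta+1/m=1-\delta$, so it fits. Hence each group is a class.

Apply the counter rule with $\Delta=2$ and $k=1/\delta$. There are $O(\delta^{-1}\log K)$ non-empty classes per node and VNF, each with additive term $O(L/\delta)$ in Lemma~\ref{lem:counter}. By Lemma~\ref{lem:price}, the ratio is at most $(1+\delta)/\beta\le\frac m{m-1}+7.5\,\delta$.
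\end{proof}

\section{Dynamically Adjusting the Threshold}\label{sec:adaptive}

The best parameters in Lemma~\ref{lem:counter} depend on $W_t$. The load at the arrival of a job is a poor guide to them, because that load may disappear while the job stays. We use instead the load that is certain to last as long as the job.

\subsection{Algorithm description}

Fix a class. The \emph{rank} of job $j$ is the value of $W(e_j)$ just after $j$ arrives. Define
\[
(U_h,\Delta_h,k_h)=
\begin{cases}
(4^hL,\ 2,\ 2^h), & h\ge0,\\
(L/2^{2^{i+1}},\ 2^{2^i},\ 2^{-2^i}), & h=-i<0.
\end{cases}
\]
The sequence $U_h$ is increasing. The \emph{levels} are the integers $h$ with $U_h\ge1$. A job goes to the lowest level $h$ for which its rank is at most $U_h$. Each level has its own blocks, counters, and lanes, and runs \Alg{counter} with parameters $(\Delta_h,k_h)$. The function $W$ always counts the jobs of all levels.

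The only other change is that lanes are reused. A block $I$ of level $h$ is \emph{retired} once $\max I$ is in the past or $W(\max I)>U_h$. Both conditions are permanent. A retired block never receives another job: in the second case, any new job with $e_j\le\max I$ has rank above $U_h$. When a block receives its first job, it takes over a lane of its level whose current owner is retired, including the unsealed VM of that lane. It starts a new lane only if there is no such lane.

\subsection{Competitive ratio analysis}

\begin{lemma}\label{lem:adaptive}
In every slot $t$, the adaptive rule runs at most $W_t+O(\Gamma(\max\{1,W_t\}))$ VMs.
\end{lemma}
\begin{proof}
Let $H_h=\lceil\log_{\Delta_h}T\rceil$ and $P_h=2H_h+1+U_h/k_h$.

\emph{Level $h$ never has more than $P_h$ lanes.} Just after a new lane is started, all lanes of the level are owned by distinct blocks that have received a job and are not retired. Let $u$ be the smallest value of $\max I$ among these blocks. Then $u$ is not in the past and $W(u)\le U_h$. Lemma~\ref{lem:route}(ii) gives the claim.

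Now fix $t$. Over all levels, at most $W_t$ sealed VMs have only active jobs. Level $h$ has at most $P_h$ unsealed VMs. Every other running VM is sealed and has been assigned both a job with $e_j<t$ and a job with $e_j\ge t$. Call such a VM \emph{mixed}.

\emph{Level $h$ has at most $3P_h+H_h(1+\Delta_hk_h)$ mixed VMs.} Suppose that it has any, and consider the moment just after the last level-$h$ job with $e_j<t$ was placed. At that moment $W(t)\le W(e_j)\le U_h$. By Lemma~\ref{lem:route}(ii), at most $P_h$ blocks of the level with $\max I\ge t$ had received a job.

Every mixed VM of the level had been opened by that moment, and at most $P_h$ of them were then unsealed. Each of the others already held a job of one of those $P_h$ blocks. The jobs of a block are consecutive in its lane, so a block shares at most two VMs with other blocks. This accounts for at most $2P_h$ mixed VMs. Any remaining mixed VM holds jobs of just one block, which must be straddling. By Lemma~\ref{lem:route}(i), there are at most $H_h(1+\Delta_hk_h)$ of these. This proves the claim.

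The unsealed and mixed VMs of level $h$ thus number at most
\[
4P_h+H_h(1+\Delta_hk_h)=O(2^hL).
\]
For $h\ge0$ the last estimate is immediate. For $h=-i<0$, we have $\Delta_hk_h=1$ and $U_h/k_h=L/2^{2^i}\le L/2^i$. Also, $U_h\ge1$ implies $2^i\le L$, so $H_h\le2L/2^i$.

Let $h^*$ be the highest level with an active job, and let $N=\max\{1,W_t\}$. Summing over $h\le h^*$, at most $W_t+O(2^{h^*}L)$ VMs are running. All jobs counted in the rank of an active job are themselves active. Hence $N>U_{h^*-1}$; if $h^*$ is the lowest level, this holds because $U_{h^*-1}<1$.

If $h^*\ge1$, it follows that $2^{h^*}L<2\sqrt{NL}$. If $h^*=-i\le0$, then $L/N<2^{2^{i+2}}$. In that case $\log_2(2+L/N)\le5\cdot2^i$, so $2^{h^*}L\le5L/\log_2(2+L/N)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:dbp}]
Note that $\Gamma(N)$ is increasing and $\Gamma(N)/N$ is decreasing. For equal sizes $x$, use one class with weights $1/\lfloor1/x\rfloor$. Then $W_t\le\OPT_t$, and Lemma~\ref{lem:adaptive} applies.

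For arbitrary sizes, use the $p$ Harmonic classes~\cite{leelee}. For $1\le i<p$, sizes in $(\frac1{i+1},\frac1i]$ have weight $1/i$. Sizes $x\le1/p$ have weight $px/(p-1)$. Each group is a class in our sense. By definition, $\Pi_p$ is the supremum of the total weight of items that fit in one bin. The total active weight is therefore at most $\Pi_p\OPT_t\le2\,\OPT_t$. Summing Lemma~\ref{lem:adaptive} over the classes proves (a).

Taking $p=2$ and using $\Gamma(N)\le N\Gamma(1)$ gives ratio $O(\Gamma(1))=O(\log T/\log\log T)$, as required in (c).
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We use one node, with forwarding latency $d_0$, and one VNF. A request with load $xf$ and target $d_0+1/(\bar\mu-f)$ is a job of size $x$ and tolerance $f$. For such requests, (\ref{eq:fit}) is necessary as well as sufficient for feasibility. In particular, the active jobs of a VM have total size at most 1.

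It suffices to count VMs. Multiplying all loads and tolerances by a common factor changes neither the sizes, nor $K$, nor the sets that fit. We can thus make all tolerances at most $\eta\bar\mu$, for any $\eta>0$. Every running VM then has speed at least $(1-\eta)\bar\mu$, so it costs between $(1-\eta)Z$ and $Z$. Letting $\eta\to0$ turns bounds on VM counts into bounds on cost.

We write $N_t$ and $N_t^*$ for the online and the minimum number of VMs in slot $t$. Each construction is a random input, possibly with a random slot $t$, that does not depend on the algorithm. By averaging~\cite{yao}, it suffices to consider deterministic algorithms.

\subsection{The ratio}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $Q>m^2$ be an integer and $T=Q^Q$. Choose $M$ distinct tolerances within a factor 2 of each other. A \emph{batch} consists of one job of size $1/m$ for each tolerance. By (\ref{eq:fit}), a VM holds at most $m$ jobs at a time, and it holds $m$ only if their tolerances are equal.

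In slot 0, release $m-1$ batches with lifetime $T$. Call the VMs that receive them \emph{old}. There are between $M$ and $(m-1)M$ old VMs, and they run for $T$ slots.

Next, run consecutive \emph{episodes}, the first beginning in slot 0. An episode independently draws $z\in\{0,\dots,Q-1\}$ with probability $\pi Q^{-z}$, where $\pi$ is the normalizing constant. In its first slot, it releases batches with lifetimes $Q^0,Q^1,\dots,Q^z$, in this order. It lasts $Q^z$ slots, so its expected length is $\pi Q$. A new episode begins whenever at least $Q^{Q-1}$ of the $T$ slots remain. The episodes thus cover between $(1-1/Q)T$ and $T$ slots.

An offline solution keeps one VM per tolerance for the $m-1$ initial jobs and for the job of the last batch of each episode. It gives every other job its own VM. Since $\sum_{y<z}Q^y\le Q^z/(Q-1)$,
\begin{equation}\label{eq:off}
\sum_{t<T}N_t^*\le MT\,\frac{Q}{Q-1}.
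\end{equation}

Condition on the history before an episode. Let $n_y$ be the number of jobs of the batch with lifetime $Q^y$ that the algorithm puts on old VMs, if that batch is released. This number is the same for all $z\ge y$. When $z=Q-1$, all $Q$ batches are active together, so $\sum_yn_y\le m^2M$.

The jobs of the last batch have distinct tolerances. They therefore keep at least $(M-n_z)/(m-1)$ VMs other than the old ones running for $Q^z$ slots. The expected total running time of such VMs in the episode is at least
\[
\pi\sum_{z=0}^{Q-1}\frac{M-n_z}{m-1}\ge\pi Q\cdot\frac{M}{m-1}\Bigl(1-\frac{m^2}Q\Bigr).
\]
Recall that $\pi Q$ is the expected length of the episode. Summing over the episodes and adding the old VMs gives
\begin{equation}\label{eq:on}
\E\sum_{t<T}N_t\ge MT\Bigl[1+\frac{(1-m^2/Q)(1-1/Q)}{m-1}\Bigr].
\end{equation}
The ratio of the bounds in (\ref{eq:on}) and (\ref{eq:off}) tends to $m/(m-1)$ as $Q\to\infty$. Fix $Q$ so that it exceeds $c$. Letting $M\to\infty$ rules out every additive constant.
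\end{proof}

The offline solution in this proof never moves a job, so the bound also holds against an optimum that cannot migrate.

\subsection{The additive term for constant ratios}

\begin{lemma}\label{lem:isolate}
For integers $g\ge2$ and $n\ge1$, there are a random input and a random slot $t$ with the following properties. All jobs have size $1/g$, the same tolerance, and lifetime at most $(2g)^n$. Exactly $n$ jobs are active in slot $t$, and every algorithm has $\E N_t\ge n/4$.
\end{lemma}
\begin{proof}
Let $Q=2g$. Draw $z_1,\dots,z_n$ independently and uniformly from $\{0,\dots,Q-1\}$, and set $t=\sum_iz_iQ^{n-i}$. All jobs arrive in slot 0. For $i=1,\dots,n$, and for $z=0,\dots,z_i$ in order, release a job with label $(i,z)$ and last slot
\[
\sum_{i'<i}z_{i'}Q^{n-i'}+(z+1)Q^{n-i}-1.
\]
This job is active in slot $t$ exactly when $z=z_i$. Call it \emph{marked} if $z=z_i<g$. The expected number of marked jobs is $n/2$.

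Condition on the labels released so far, the last being $(i,z)$. They determine the placement of all jobs so far, and which of the earlier jobs are marked. The digit $z_i$ is then uniform on $\{z,\dots,Q-1\}$, so the current job is marked with probability at most $1/g$.

Let $V$ be the number of VMs that receive a marked job. All jobs coexist in slot 0, so a VM receives at most $g$ jobs in total. Hence at most $gV$ jobs are placed on a VM that already holds a marked job. By the previous paragraph, the expected number of marked jobs among these is at most $\E V$. There are exactly $V$ other marked jobs. So $n/2\le2\,\E V$, and $N_t\ge V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $g=\lceil16c\rceil$ and $n=\lfloor\log_{2g}T\rfloor$, with $T$ large enough that $n\ge g$. Take $M=1+\lfloor\log_{2g}K\rfloor$ tolerances with consecutive ratio $2g$. Jobs of size $1/g$ with different tolerances cannot share a VM, because the load of one exceeds the tolerance of the other.

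Replace each job of Lemma~\ref{lem:isolate} by one copy per tolerance. The copies reveal no further information, so the lemma applies to each tolerance, and $\E N_t\ge Mn/4$. On the other hand, $cN_t^*\le cM\lceil n/g\rceil\le Mn/8$. Therefore $C\ge ZMn/8$.
\end{proof}

\subsection{The additive term for ratios close to one}

The next construction makes every VM suffer from one of the three causes of waste: unused room, dissimilar departure times, or dissimilar latency targets.

\begin{lemma}\label{lem:waves}
Let $q,R,M$ be positive integers, and let $g$ be a multiple of 4. There are a random input and a random slot $t$ with the following properties. All jobs have size $1/g$ and lifetime at most $4^Rq$, and there are $M$ tolerances, with consecutive ratio $1+1/q$. The total size $X$ of the jobs satisfies $X\le Rq^2M/4$ and $\E X\ge Rq^2M/16$. If $X_t$ is the total size active in slot $t$, every algorithm has
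\[
\E[N_t-X_t]\ge\frac{\E X}{32q}.
\]
\end{lemma}
\begin{proof}
Draw $t$ uniformly from $Y_0=\{0,\dots,4^Rq-1\}$. For $0\le i<R$, let $Y_{i+1}$ be the quarter of $Y_i$ that contains $t$. All jobs arrive in slot 0, in rounds $i=0,\dots,R-1$.

In round $i$, divide the \emph{second} quarter of $Y_i$ into $q$ equal intervals, called \emph{cells}. A \emph{wave} contains $g/4$ jobs for each cell and each tolerance, whose last slot is the last slot of the cell. A round is a sequence of waves. After each wave, an independent coin ends the round with probability $1/q$. The input stops after $R$ rounds or $Rq$ waves, whichever comes first.

A wave has total size $qM/4$, which gives the upper bound on $X$. By Markov's inequality, with probability at least $1/2$, fewer than $R$ of the first $\lfloor Rq/2\rfloor$ coins end a round. In that case at least $Rq/2$ waves are released. This gives the bound on $\E X$.

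During round $i$, the \emph{history} consists of $Y_0,\dots,Y_i$, the past coins, and the jobs released. Given the history, $t$ is uniform on $Y_i$. In particular, when a job is placed, its conditional probability of being active in slot $t$ is at most $1/2$.

For a VM $b$ running in slot $t$, let $\omega_b\ge0$ be 1 minus the size of its active jobs. Let $\omega_b=0$ for the other VMs. Then $N_t-X_t=\sum_b\omega_b$. All jobs coexist in slot 0, so each VM receives total size at most 1, and at least $X$ VMs are opened. It suffices to prove that $\E\omega_b\ge1/(32q)$, conditioned on the history at the end of the wave in which $b$ is opened, before the coin is tossed. Let $i$ be the round and $y$ the total size on $b$ at that moment.

\emph{Case 1: $y\le3/4$.} With probability $1/(4q)$, the coin ends the round and $t$ is in the first quarter of $Y_i$. Condition on this event, which is determined by every later history. Then $b$ is running in slot $t$. The jobs added to $b$ later have total size at most $1-y$, and each is active with conditional probability at most $1/2$. Their expected active size is thus at most $(1-y)/2$. So the conditional expectation of $\omega_b$ is at least $(1-y)/2\ge1/8$, and $\E\omega_b\ge1/(32q)$.

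If $y>3/4$, consider the latest cell and the smallest tolerance present on $b$. All jobs of $b$ come from one wave, so those with both this cell and this tolerance have total size at most $1/4$. One of the following two cases therefore applies.

\emph{Case 2: jobs of total size at least $1/4$ belong to earlier cells.} With probability $1/(4q)$, slot $t$ is in the latest cell. Then $b$ is running and these jobs have left, so $\omega_b\ge1/4$. Hence $\E\omega_b\ge1/(16q)$.

\emph{Case 3: jobs of total size at least $1/4$ have larger tolerances.} Let $f$ be the smallest tolerance ever placed on $b$. By (\ref{eq:fit}), $\sum_jx_jf_j/f\le1$, where the sum is over all jobs ever placed on $b$. Jobs of total size at least $1/4$ have $f_j/f\ge1+1/q$, so $\sum_jx_j\le1-1/(4q)$. With probability $1/4$, slot $t$ is in the first quarter of $Y_i$, and then $b$ is running. Hence $\E\omega_b\ge1/(16q)$.
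\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Apply Lemma~\ref{lem:waves} with
\[
q=\Bigl\lfloor\frac1{64\eps}\Bigr\rfloor,\quad R=\Bigl\lfloor\frac{\log_2T}4\Bigr\rfloor,\quad M=1+\lfloor q\ln K\rfloor.
\]
Both $4^R$ and $q$ are at most $\sqrt T$, and $(1+1/q)^{M-1}\le K$, so the input is admissible. Packing each tolerance separately gives $N_t^*\le X_t+M$. Since $X_t\le X$ and $\eps\le1/(64q)$,
\[
\E[N_t-(1+\eps)N_t^*]\ge\frac{\E X}{64q}-2M\ge M\Bigl(\frac{Rq}{1024}-2\Bigr).
\]
For sufficiently small $\eps$, this is $\Omega(\eps^{-2}\log K\log T)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:dbp}]
If $L\le N\le T$, apply Lemma~\ref{lem:waves} with $M=1$, $g=4$, $q=\lfloor\sqrt{N/L}\rfloor$, and $R=\lfloor\frac14\log_2T\rfloor$. The lifetimes are at most $T$, and $N_t^*=\lceil X_t\rceil\le N$. Moreover, for large $T$,
\[
\E[N_t-N_t^*]\ge Rq/512-1=\Omega(\sqrt{NL}).
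\]

If $N<L$, apply Lemma~\ref{lem:isolate} with $g=8\lceil L/N\rceil$ and $n=\lfloor\log_{2g}T\rfloor\le L$. Then $N_t^*=\lceil n/g\rceil\le N$, and for large $T$,
\[
\E[N_t-N_t^*]\ge\frac n8-1=\Omega\Bigl(\frac L{\log_2(2+L/N)}\Bigr).
\]
In each range the bound obtained is $\Omega(\Gamma(N))$, which proves (b). The case $N=1$ gives the lower bound in (c).
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is~\cite{reshare}, which builds on the study of VNF sharing in~\cite{flexshare}. We take from it the model and the idea of grouping jobs into geometric latency ranges. Theorem~\ref{thm:main} keeps its ratio of 2, while allowing departures and comparing against an unrestricted optimum.

Condition (\ref{eq:fit}) is that of bin packing with fragile objects, introduced by Bansal, Liu, and Sankar~\cite{bansal}, who gave an offline 2-approximation. Bounding the optimum by the sum of load-to-fragility ratios is standard for that problem~\cite{chan,clautiaux}. Lemma~\ref{lem:price} extends this bound to layers, proportional costs, and end-to-end targets. Chan et al.~\cite{chan} studied the online version without departures. They proved a lower bound of 2 for an unbounded ratio of fragilities, and obtained asymptotic ratios below 2 when that ratio is bounded. Theorem~\ref{thm:lower}(a) shows that with departures, even known ones, the bound of 2 already holds for $K=2$.

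Dynamic bin packing was introduced with the peak number of bins as its objective~\cite{coffman}, and later studied for total usage time~\cite{li}. For known departures, Ren and Tang~\cite{ren} proposed classifying items by departure time or duration. Azar and Vainstein~\cite{azar} showed that the optimal ratio for usage time is $\Theta(\sqrt{\log\rho})$, where $\rho$ is the ratio of the longest to the shortest duration. Their algorithm gives a category its own bins only once it has enough load, an idea that our counter rule applies recursively. Theorem~\ref{thm:dbp}(c) shows that a guarantee in every slot has a different order of growth. A recent comparison of these algorithms appears in~\cite{leetang}.

Buchbinder et al.~\cite{buchbinder} use a prediction of the average load to obtain average cost $\Pi_p\OPT_{\mathrm{avg}}+O(p\sqrt{\OPT_{\mathrm{avg}}\log\rho})$, with leading coefficient 1 for equal sizes. When $\OPT_{\mathrm{avg}}\ge\log T$, averaging Theorem~\ref{thm:dbp}(a) gives the same bounds, with $T$ in place of $\rho$ and without the prediction. Their results, unlike ours, are stated for continuous time. Other work copes with departures by migrating items~\cite{berndt,gupta,mellou}.

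Some of our tools have relatives elsewhere. Bounded counters on a dyadic tree are used in quantile summaries~\cite{qdigest}, including versions with rank-dependent thresholds~\cite{cormode}. Releasing jobs of geometrically increasing length and stopping at random is a familiar device in online interval scheduling~\cite{lipton}. The hidden slot in Lemma~\ref{lem:isolate} is a randomized analogue of the hidden size thresholds used in lower bounds for online bin packing~\cite{balogh}.

\section{Conclusions and future work}\label{sec:concl}

In slotted time and with declared lifetimes, latency-constrained services can be embedded online and without migration at twice the optimal cost in every slot, up to $O(\log K\log T)$ VMs per VNF and node. Neither the factor nor the dependence on $K$ and $T$ can be improved. For sufficiently small jobs the factor approaches 1, at an additive cost that is quadratic in $1/\eps$.

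Our results are worst-case bounds, and we have neither optimized their additive constants nor evaluated TreeShare on traces. Two further questions remain. One is how the guarantees degrade when declared lifetimes are inaccurate. The other is how much migration is needed to obtain a ratio below 2 for arbitrary job sizes.

\end{document}
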